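# Stretched-Exponential Filter Memory in a Four-Tap Poisson Channel with i.i.d. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Peng proved that rate-maximizing i.i.d. inputs of peak-limited Poisson channels with finite intersymbol interference and positive dark current have finite support. Their proof rests on a filter-forgetting estimate that is uniform over all input laws and gives a forgetting time exponential in the peak intensity $A$. We show that no polynomial or quasi-polynomial bound is possible, even for the fixed taps $(1,3,3,1)/8$. For each fixed positive dark current and all large $A$, we construct a finitely supported input law for which two filters fed the same counts stay almost mutually singular for $\exp(A^\gamma)$ steps, where $\gamma>0$ is a small absolute constant. One bit of each symbol can be recovered from the whole output, yet no window of that length does appreciably better than guessing. For the same channel, the worst-case error of the $m$-step estimate of the information rate is $\Theta((\log A)/m)$ throughout $A\le m\le\exp(A^\gamma)$. For two taps, in contrast, the worst-case forgetting time is $A$ up to logarithmic factors. The constructed laws are not claimed to maximize the rate.

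## I. Introduction

### A. Background and Motivation

Receivers and information-rate computations for channels with intersymbol interference (ISI) work with finite windows of the output. They rely on the optimal filter forgetting its initial condition. Yuan and Peng [1] proved exponential forgetting for finite-memory Poisson channels, with constants that do not depend on the law of the independent and identically distributed (i.i.d.) input. This estimate underlies their finite-support theorem. Its time scale is exponential in the peak intensity $A$, while their two-tap computations stabilize after a few symbols.

There is reason to expect a polynomial time scale. The hidden state is refreshed after a fixed number of steps, and the channel is linear. A spectral null can leave two input sequences with the same intensities, but their difference is then a persistent tone, which averaging detects in polynomial time. We show that this expectation is correct for two taps and false for four.

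### B. Related Works

Forgetting estimates based on the Hilbert metric are developed in [2], [3]. Kaijser's example [4] shows that forgetting can fail under noiseless observations. A standard source of slow forgetting is a nonlinear observation with an exact symmetry, such as the product of two consecutive signs; see [5]. Our example imitates such a hidden finite symmetry in a linear channel with fixed positive taps.

In equalization, the ambiguity caused by spectral nulls is known as quasi-catastrophic behavior [6]. Our two-tap lower bound is an instance of it. Long recovery times are also known for decision-feedback equalizers [7], but they concern a particular suboptimal receiver. We know of no earlier lower bound, superpolynomial in the power, for the optimal filter of a fixed linear ISI channel with i.i.d. inputs.

Exponential convergence of finite-history entropies is proved under various assumptions in [8], [9]. Sharan, Kakade, Liang and Valiant [10] bound the prediction loss of a window by the past–future mutual information divided by the window length. They also give lower bounds for specially designed hidden Markov models. The upper bound in Theorem 2 is an application of their argument. The matching lower bound on a fixed ISI channel is our contribution.

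We borrow two further ideas: Jarník's spacing argument for integer points on convex curves [11], and smoothing modulo a lattice [12].

### C. Our Contributions

For fixed positive dark current and large $A$, we prove the following.

- For the taps $(1,3,3,1)/8$, the worst-case forgetting time over i.i.d. inputs is at least $\lfloor\exp(A^\gamma)\rfloor$. The same bound holds for the window needed for near-optimal detection of one input bit.
- For those taps, we determine the worst-case error of the finite-history rate estimate up to a constant factor, for all history lengths between $A$ and $\exp(A^\gamma)$.
- For all two-tap channels, we reduce the forgetting time from exponential to $O(A\log^5A)$. This is optimal up to logarithmic factors.

Section II sets up the model and Section III states the results. Section IV gives the proofs, Section V discusses their scope, and Section VI concludes.

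## II. System Model and Forgetting-Time Formulation

### A. Poisson Channel with Finite Memory

The inputs $X_k$ are i.i.d. with law $F$ on $[0,A]$. The taps $\mathbf h=(h_0,\dots,h_L)$ are nonnegative and sum to one. Given the inputs, the counts $Y_t$ are independent with probabilities $p(y;Z_t)$, where
$$
p(y;z)=\frac{e^{-z}z^y}{y!},\qquad Z_t=\lambda_0+\sum_{\ell=0}^Lh_\ell X_{t-\ell}.
$$
The dark current $\lambda_0>0$ is fixed. Constants may depend on it, $o(1)$ refers to $A\to\infty$, and logarithms are natural. The total-variation norm $\|\cdot\|$ is normalized so that mutually singular laws are at distance $2$.

### B. Forgetting Time and Finite-History Error

The hidden state is $Q_t=X_{t-L}^t$. Write $\mathsf P^\mu$ and $\mathbb E^\mu$ for the model with $Q_0\sim\mu$. Let $\Pi_t^\mu$ be the conditional law of $Q_t$ given $Y_1^{t-1}$ in that model. Define
$$
T(\mathbf h,A)=\sup\Big\{t\ge1:\ \sup_{F,\mu,\nu,\theta}\mathbb E^\theta\|\Pi_t^\mu-\Pi_t^\nu\|>1\Big\}.
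$$
In the stationary model, define
$$
\operatorname{err}_m(F)=H(Y_0\mid Y_{-m}^{-1})-H(Y_0\mid Y_{-\infty}^{-1}).
$$
This is the error of the information-rate estimate used in [1, Sec. V], with block length $m+1$.

Lemma 1 of [1] gives constants $C<\infty$ and $\beta<1$, independent of $F,\mu,\nu,\theta$, such that
$$
\mathbb E^\theta\|\Pi_t^\mu-\Pi_t^\nu\|\le C\beta^t\|\mu-\nu\|,\qquad \operatorname{err}_m(F)\le C\beta^m. \tag{1}
$$
Its proof allows $\beta^{L+1}=1-e^{-(L+1)(\lambda_0+3A)}$, with $\log C$ polynomial in $A$. Hence $T(\mathbf h,A)\le e^{O(A)}$ for fixed $L$.

## III. Main Theoretical Results

Put $\mathbf h_\star=(1,3,3,1)/8$ and $\gamma=10^{-5}$.

**Theorem 1.** *Fix $\lambda_0>0$ and the taps $\mathbf h_\star$. For every sufficiently large $A$, there is a finitely supported law $F$ on $[0,A]$ with the following properties.*

*(a) There are initial laws $\mu,\nu$ such that, uniformly in $1\le t\le\exp(A^\gamma)$,*
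$$
\mathbb E^\mu\|\Pi_t^\mu-\Pi_t^\nu\|=2-o(1).
$$

*(b) There is a function $\operatorname{bit}:[0,A]\to\{0,1\}$ such that, in the stationary model, $\operatorname{bit}(X_0)$ can be estimated from $(Y_t)_{t\in\mathbb Z}$ with error probability $o(1)$. Every estimator based on $Y_{-n}^n$ with $n\le\exp(A^\gamma)$ has error probability at least $1/2-o(1)$.*

**Remark 1.** Together with (1), part (a) gives $\log\log T(\mathbf h_\star,A)=\Theta(\log A)$. Any constants for which (1) holds must satisfy
$$
\log(1/\beta)\le\frac{\log(2C)}{\lfloor\exp(A^\gamma)\rfloor}.
$$
Part (b) shows that the effect does not depend on an adversarial initialization.

**Theorem 2.** *For all taps, all $F$ on $[0,A]$ and all $m\ge0$,*
$$
\operatorname{err}_m(F)\le\frac{L\,(1+\log(1+A))}{m+1}.
$$
*Conversely, fix $\lambda_0>0$ and the taps $\mathbf h_\star$. There is an absolute constant $c>0$ such that, for all sufficiently large $A$ and all $A\le m\le\exp(A^\gamma)$,*
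$$
\sup_F\operatorname{err}_m(F)\ge\frac{c\log A}{m}.
$$

The two-tap channels in the numerical study of [1] behave differently.

**Proposition 1 (Two taps).** *Fix $\lambda_0>0$. There are $c',C'>0$ such that, for all sufficiently large $A$,*
$$
\frac{c'A}{\log A}\le T\big((\tfrac12,\tfrac12),A\big)\le\sup_{\mathbf h=(h_0,h_1)}T(\mathbf h,A)\le C'A\log^5A .
$$

## IV. Proofs of the Main Results

Most symbols in our example lie on a fine lattice, whose noiseless output the receiver can read exactly. Rare bright symbols, called *flashes*, lie on a coarse lattice $\Delta\mathbb Z$, and their shot noise blurs four outputs. After signs are alternated, the difference of two explanations of the output is a quadratic spline with knots at the flashes and knot values in $\Delta\mathbb Z$.

For a suitable $\Delta$, such a spline can move only by multiples of $q\Delta$, where $q$ is a prime. A residue modulo $q$ is therefore conserved. Permitted moves occur often enough to erase almost every statistical trace of that residue.

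Set
$$
K=\lfloor A^{1/40000}\rfloor,\qquad \kappa=K^3,
$$
and choose a prime $q\equiv1\pmod 4$ in $[\kappa^{11},2\kappa^{11}]$. It exists by the prime number theorem for progressions. All estimates below are for sufficiently large $K$. In particular, $\exp(A^\gamma)\le e^{K/2}$.

### A. Choice of the Coarse Lattice

**Lemma 1.** *There is an integer $N\in[q^{30},2q^{30}]$ with $q\mid N^2+1$ and the following property. If $\Phi\in\mathbb Z[x]$ has degree at most two and coefficients of modulus at most $q^3$, and $\Phi(N)$ is a perfect square, then $\Phi$ is a square in $\mathbb Z[x]$.*

*Proof.* Write $\Phi=a_2x^2+a_1x+a_0$ and $\delta=a_1^2-4a_0a_2$. If $\delta=0$, then either $\Phi$ is constant or $4a_2\Phi=(2a_2x+a_1)^2$ with $a_2\ne0$. In the second case $\Phi(N)\neq0$, so a square value forces $a_2$ to be a square. In both cases the property holds for every $N$ in the interval.

Suppose $\delta\ne0$. Then $|\Phi|\ge q^{30}/2$ on the interval, so we may assume $\Phi>0$ there. The function $y=\sqrt\Phi$ satisfies
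$$
0<|y''|=\frac{|\delta|}{4\Phi^{3/2}}\le4q^{-39}.
$$
Suppose $y$ is an integer at three integers spanning a length $s$. Their second divided difference is a nonzero rational number with denominator at most $s^3$ and modulus at most $2q^{-39}$. Hence $s>q^{12}$, and $\Phi$ takes at most $3q^{18}$ square values on the interval.

There are at most $27q^9$ polynomials, which exclude at most $81q^{27}$ integers in total. At least $q^{29}$ integers in the interval satisfy $N^2\equiv-1\pmod q$, so one remains. ∎

Fix such an $N$ and put
$$
\Gamma=N^2+1,\qquad \Delta=\Gamma/q .
$$
Let $\mathcal R$ be the set of positive integers of the form
$$
\frac{\alpha_2\Delta+\alpha_1N+\alpha_0}{\beta_1N+\beta_0},
$$
where the five coefficients are integers of modulus at most $q^2$. Then $|\mathcal R|\le q^{11}$.

### B. A Conservation Law for Integer Splines

Write $\nabla D_k=D_k-D_{k-1}$.

**Lemma 2.** *Let $t_0<\dots<t_\ell$ be integers, called knots, with gaps $n_i=t_{i+1}-t_i\le\kappa N$. Suppose that no $\kappa$ consecutive gaps all belong to $\mathcal R$. Let $(D_k)_{k\le t_\ell}$ be integers such that:*

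- *$D_k=0$ for $k\le t_0$, and $\Delta\mid D_{t_i}$ for every $i$;*
- *$e_k=\nabla^3D_k$ satisfies $|e_k|\le\kappa$ and vanishes outside $\bigcup_i[t_i,t_i+3]$.*

*Then $\Gamma\mid D_{t_i}$ for every $i$. Moreover, if $n_i\notin\mathcal R$, then $|D_k-D_{t_i}|\le2\kappa$ for $t_i\le k\le t_{i+1}$.*

*Proof.* Put $e_k=0$ for $k>t_\ell$. Define $f_{-1}=0$ and
$$
f_i(x)=\sum_{k\le t_i+3}e_k\,\frac{(x-k+2)(x-k+1)}2 .
$$
For an integer $x\le t_\ell$, the same sum taken over $k\le x$ equals $D_x$. If $t_i\le x\le t_{i+1}$, the two sums can differ only by $e_{t_i+3}$ at $x=t_i$, or by $e_{t_{i+1}}$ at $x=t_{i+1}$. Therefore
$$
|f_i(x)-D_x|\le\kappa\qquad(t_i\le x\le t_{i+1}). \tag{2}
$$

The numbers $a_i=f_i''$, $V_i=2f_i'(t_i)$ and $V_i^+=2f_i'(t_{i+1})$ are integers. Only indices $k\in[t_i,t_i+3]$ contribute to $f_i-f_{i-1}$, so
$$
|a_i-a_{i-1}|\le4\kappa,\qquad |V_i-V_{i-1}^+|\le8\kappa. \tag{3}
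$$
Write $D_{t_{i+1}}-D_{t_i}=j_i\Delta$. By (2), $f_i(t_{i+1})-f_i(t_i)=j_i\Delta+r_i$ for an integer $r_i$ with $|r_i|\le2\kappa$. Since $f_i$ has degree at most two,
$$
V_i^+-V_i=2a_in_i,\qquad (V_i^++V_i)\,n_i=4(j_i\Delta+r_i). \tag{4}
$$

Call $i$ *flat* if $f_i$ is constant. Let $s_i\ge1$ be the distance from $i$ to the last flat index before $i$. We prove the following by induction on $i$:

1. $q\mid j_i$.
2. $V_i^+=u^+N+v^+$ for integers with $|u^+|\le\kappa^5$ and $|v^+|\le2s_i\kappa^4$.
3. If $i$ is not flat, then $n_i\in\mathcal R$.

Assume these statements for earlier indices, and drop the subscript $i$. Statement 3 and the hypothesis on the gaps give $s\le\kappa$. Summing (3) and (4) from the last flat index gives
$$
|a|\le4\kappa^2,\qquad |V|,|V^+|\le9\kappa^4N,\qquad |j|\le5\kappa^5q .
$$
By (3) and statement 2, or by flatness of the preceding index, $V=uN+v$ with
$$
|u|\le\kappa^5,\qquad |v|\le2(s-1)\kappa^4+8\kappa\le2\kappa^5 .
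$$

*Case $a\ne0$.* By (4), $(V^+)^2=V^2+8a(j\Delta+r)$. Thus $(qV^+)^2=\Phi(N)$, where
$$
\Phi(x)=q^2(ux+v)^2+8aqj(x^2+1)+8aq^2r .
$$
The coefficients of $\Phi$ have modulus at most $q^3$. By Lemma 1, $\Phi=(b_1x+b_0)^2$ with $b_0,b_1\in\mathbb Z$. Choose their common sign so that $qV^+=b_1N+b_0$. Comparing coefficients gives
$$
b_1^2=q^2u^2+8aqj,\qquad b_0^2=q^2v^2+8aqj+8aq^2r .
$$
Hence $q$ divides $b_1$ and $b_0$, and the first equation then gives $q\mid8aj$. Since $0<|8a|<q$, we obtain $q\mid j$.

Put $u^+=b_1/q$ and $v^+=b_0/q$. The second equation gives $(v^+)^2\le v^2+\kappa^8$, so $|v^+|\le2s\kappa^4$. The bound on $V^+$ then gives $|u^+|\le\kappa^5$. Finally, $n=(V^+-V)/(2a)\in\mathcal R$.

*Case $a=0$.* Now $V^+=V$, which gives statement 2, and $Vn=2(j\Delta+r)$. Either $V=0$ and the index is flat, or $n\in\mathcal R$. It remains to prove $q\mid j$.

If $u=0$, then $2|j|\Delta\le2\kappa^6N+4\kappa<2\Delta$, so $j=0$.

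If $u\ne0$, multiply $Vn=2(j\Delta+r)$ by $qu^2$ and use $uN\equiv-v\pmod V$. This shows that $V$ divides
$$
2j(u^2+v^2)+2qru^2 .
$$
This integer has modulus at most $q^3<|V|$, so it is zero. Since $0<u^2+v^2<q$, we again obtain $q\mid j$.

The induction is complete. Statement 1 gives the first conclusion of the lemma. Statement 3 and (2) give the second. ∎

### C. The Input Law and Its Decoding

Set
$$
M=\Gamma^4,\qquad b=M^2,\qquad B=K^2b^2,\qquad(\sigma_0,\sigma_1,\sigma_2)=(1,\Delta,\Gamma).
$$
Let $\varphi$ be the density of a sum of $K+2$ independent uniform variables on $[0,M]$. A *symbol* is a pair $(J,\xi)$ with $J\in\{0,1,2\}$ and $\xi\in\sigma_J\mathbb Z\cap[0,(K+2)M]$. It is a *flash* if $J\ne0$, and a *pilot* if $J=2$.

For $e^{-K}\le\rho\le1/N$, draw a symbol according to
$$
\mathsf P(J=1)=1/N,\qquad \mathsf P(J=2)=\rho,\qquad \mathsf P(\xi=x\mid J)=\sigma_J\varphi(x)\quad(x\in\sigma_J\mathbb Z).
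$$
By (A4) in the Appendix, these are probability laws, and $\xi\bmod\Gamma$ is uniform given $J=0$. Let $F_\rho$ be the law of
$$
X=8(b\xi+BJ).
$$
This map is injective on symbols. Also $X\le17K^2\Gamma^{16}=O(K^{31682})$, so $F_\rho$ is supported on a finite subset of $[0,A]$.

With $g=(1,3,3,1)$, the intensity is
$$
Z_t=\lambda_0+b(g*\xi)_t+B(g*J)_t. \tag{5}
$$
We also write $\chi_k=(-1)^k$ and $W_t=3\xi_{t-1}+3\xi_{t-2}+\xi_{t-3}$. Note that $W_t$ is a function of $Q_t$.

Let $\hat G_t$ be the integer nearest to $(Y_t-\lambda_0)/B$, and let $\hat U_t$ be the integer nearest to $(Y_t-\lambda_0-B\hat G_t)/b$. A sequence of symbols $(J',\xi')$ *fits at time $t$* if
$$
(g*J')_t=\hat G_t,\qquad |(g*\xi')_t-\hat U_t|\le10K^2\,\mathbf 1\{\hat G_t\ne0\}.
$$

The true input fits at $t$ with probability at least $1-2e^{-K^2}$. Indeed, with that probability (A2) gives $|Y_t-Z_t|\le2K\sqrt{Z_t}+K^2$. This is at most $9K^2b$, because $Z_t\le17B$. It is less than $b/2$ when $(g*J)_t=0$. Finally, $8b(K+2)M+9K^2b<B/2$, so $\hat G_t$ is correct.

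Let $\mathcal G_{s,t}$ be the event that, on the interval $(s,t]$:

- the true input fits at every time;
- there is no run of $\kappa N$ symbols without a flash;
- no $\kappa-2$ consecutive gaps between flashes all belong to $\mathcal R$.

The gaps are independent and geometric, and each belongs to $\mathcal R$ with probability at most $2|\mathcal R|/N\le2q^{-19}$. A union bound gives, for any initial symbols,
$$
\mathsf P(\mathcal G_{s,t}^c)\le3(t-s)e^{-K^2}. \tag{6}
$$

**Lemma 3.** *Assume $\mathcal G_{s,t}$. Let $(J',\xi')$ and $(J'',\xi'')$ fit at all times in $(s,t]$. Suppose that, on $[s-2,s]$, $J'=J''=J$ and $\xi'-\xi''\equiv j_0\Delta\chi\pmod\Gamma$.*

*(i) If $W'_{t+1}-W''_{t+1}=-\chi_{t+1}j\Delta+r$ for integers $j,r$ with $|r|\le\kappa$, then $j\equiv j_0\pmod q$.*

*(ii) Suppose $j_0=0$, and $k$ lies between two consecutive flashes in $(s,t]$ whose gap is not in $\mathcal R$. Then $\xi'_k-\xi''_k$ is within $2\kappa$ of $\Gamma\mathbb Z$.*

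*Proof.* Since $g_0=1$, recursion gives $J'=J''=J$ on $[s-2,t]$. Let $\psi$ be the polynomial of degree at most two that interpolates $\chi_k(\xi'_k-\xi''_k)-j_0\Delta$ at $k=s-2,s-1,s$. By Newton's formula, $\psi(\mathbb Z)\subset\Gamma\mathbb Z$. Put $D_k=0$ for $k\le s$, and
$$
D_k=\chi_k(\xi'_k-\xi''_k)-j_0\Delta-\psi(k)\qquad(s<k\le t).
$$
Then $\nabla^3D_k=\chi_k\,(g*(\xi'-\xi''))_k$ on $(s,t]$. Since $20K^2\le\kappa$, Lemma 2 applies with knots at $s$ and at the flashes in $(s,t]$. This proves (ii).

For (i), add a knot at $t+1$ and set $D_{t+1}=(j-j_0)\Delta-\psi(t+1)$. Then $\nabla^3D_{t+1}=\chi_{t+1}r$, so Lemma 2 gives $\Gamma\mid D_{t+1}$. ∎

### D. Invisibility of the Conserved Residue

**Lemma 4.** *Let $I\supset[-3,-1]$ be an integer interval with $|I|\le3e^{K/2}$. Let $\Phi(J,\xi,Y)$ satisfy $|\Phi|\le1$ and depend only on:*

- *the values $J_k$ for $k\in I$;*
- *the residues $\xi_k\bmod\Gamma$ for $k\in I\cap[-3,0]$;*
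- *the counts $Y_t$ with $[t-3,t]\subset I$.*

*Suppose $\Phi=0$ whenever $I$ contains a pilot. Then, in the stationary model, every integer $j$ satisfies*
$$
|\mathbb E\,\Phi(J,\xi+j\Delta\chi,Y)-\mathbb E\,\Phi(J,\xi,Y)|\le e^{-K}.
$$

*Proof.* We first exhibit a permitted move. Define the nondecreasing sequence
$$
\omega(k)=\begin{cases}0,&k\le0,\\ k^2+1,&1\le k\le N,\\ 2\Gamma-(2N-k)^2-1,&N\le k<2N,\\ 2\Gamma,&k\ge2N.\end{cases}
$$
Its values at $0,N,2N$ are $0,\Gamma,2\Gamma$. Its nonzero third differences are $(2,-1,1)$ starting at $k=1$, then $(-2,-2)$ starting at $N+1$, and $(1,-1,2)$ starting at $2N$. Their moduli sum to $12$.

Call $[\tau,\tau+2N]$ a *gate* if $J_\tau=J_{\tau+N}=J_{\tau+2N}=1$ and it contains no other flash. This has probability at least $e^{-5}N^{-3}$. Consider the $2|I|$ blocks $(iN^5,(i+1)N^5]$ with $|i|\le|I|$ and $i\ne-1$. Each has at least $N^4/3$ disjoint places for a gate. Except with probability $2|I|e^{-K^2}$, every block therefore contains one.

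Condition on a sequence $J$ with this property and with no pilot in $I$. Choose one gate in each block, with starting points $\tau_1<\dots<\tau_{2|I|}$. For $k\in I$, put
$$
v_i(k)=\chi_k\,[\omega(k-\tau_i)-\omega(k-\tau_{i+1})].
$$
These vectors have four properties.

1. They sum to $2\Gamma\chi$.
2. Each belongs to $\mathbb L=\prod_{k\in I}\sigma_{J_k}\mathbb Z$ and vanishes modulo $\Gamma$ on $I\cap[-3,0]$.
3. Each satisfies $\|v_i\|_1\le6\Gamma N^5\le7N^7$.
4. Over the observed times, $\sum_t|(g*v_i)_t|\le24$, and $(g*v_i)_t\ne0$ only if $(g*J)_t\ge1$.

For real $\xi\in\mathbb R^I$, define $Z_t(\xi)$ by (5), and put
$$
w(\xi,y)=\prod_{k\in I}\sigma_{J_k}\varphi(\xi_k)\prod_tp(y_t;Z_t(\xi)),\qquad
S(u)=\sum_{\xi\in\mathbb L}\sum_y\Phi(J,\xi,y)\,w(\xi+u,y).
$$
Because there is no pilot, $\Delta\chi\in\mathbb L$. The two conditional expectations to be compared are thus $S(-j\Delta\chi)$ and $S(0)$. By property 2, $S(u+v_i)=S(u)$ for all $u$.

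We may differentiate $S$ termwise $K$ times, since the sum over $\xi$ is locally finite and the sum over $y$ has factorial tails. Expand $\partial_{v_i}^Kw$ by Leibniz's rule and take absolute values. Sum over $y$ using (A3), and then over $\xi$ using (A4). By property 4, every differentiated Poisson factor has mean at least $B$. The multinomial theorem gives
$$
|\partial_{v_i}^KS(u)|\le\Big(\frac{2\|v_i\|_1}{M}+24\,b\sqrt{K/B}\Big)^K\le\Big(\frac{14}N+\frac{24}{\sqrt K}\Big)^K\le1 .
$$

The $1$-periodic function $x\mapsto S(u+xv_i)$ therefore has $n$th Fourier coefficient of modulus at most $(2\pi|n|)^{-K}$ for $n\ne0$. Its oscillation is at most $8(2\pi)^{-K}$, uniformly in $u$.

By property 1, $-j\Delta\chi=-\frac j{2q}\sum_iv_i$. Moving along one $v_i$ at a time gives
$$
|S(-j\Delta\chi)-S(0)|\le16|I|(2\pi)^{-K}.
$$
After averaging over $J$, the total error is at most $16|I|(2\pi)^{-K}+4|I|e^{-K^2}\le e^{-K}$. ∎

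### E. Completion of the Proof of Theorem 1

Take $F=F_\rho$ with $\rho=e^{-K}$. An interval of length at most $3e^{K/2}$ then contains a pilot with probability $o(1)$.

*Part (a).* For $j\in\{0,1\}$, let $\mu_j$ be the stationary law of $Q_0$ conditioned on
$$
\mathcal A_j=\{J_k=0\text{ and }\xi_k\equiv j\Delta\chi_k\ (\mathrm{mod}\ \Gamma)\text{ for }-3\le k\le0\}.
$$
These two events have the same probability, which is at least $\Gamma^{-4}/2$. Apply Lemma 4 with $I=[-3,t-1]$, shift $\Delta\chi$, and
$$
\Phi=\mathbf 1_{\mathcal A_1}\mathbf 1\{\text{no pilot in }I\}\,\phi(Y_1^{t-1}),\qquad|\phi|\le1.
$$
It follows that the laws of $Y_1^{t-1}$ under $\mu_0$ and $\mu_1$ are at distance at most $2\Gamma^4e^{-K}+2t\rho=o(1)$.

Let $\mathcal S_j$ be the set of values $W'_t$ of all sequences that start in $\mathcal A_j$ and fit at times $1,\dots,t-1$. It is a function of $Y_1^{t-1}$. By (6),
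$$
\mathbb E^{\mu_j}\,\Pi_t^{\mu_j}(W_t\in\mathcal S_j)=1-o(1).
$$
The two output laws are close, so both of these statements also hold with the expectation taken under $\mu_0$.

On $\mathcal G_{0,t-1}$, the sets $\mathcal S_0$ and $\mathcal S_1$ are disjoint. A common element would contradict Lemma 3(i) with $j_0=1$ and $j=r=0$. This proves (a) with $\mu=\mu_0$ and $\nu=\mu_1$.

*Part (b).* Let $\operatorname{bit}(X)$ be the indicator that $\xi\bmod\Gamma$ lies in $[0,\Gamma/2)$, and extend it by zero to other points of $[0,A]$. Among the $q$ residues $\xi_0+j\Delta$, at most $(q+1)/2$ give any prescribed bit. Apply Lemma 4 to the event that there is no pilot in $[-n-3,n]$ and a given window estimator is correct. Averaging over $j$ bounds its success probability by $(q+1)/(2q)+o(1)$.

For the estimator with a longer record, put $n_\star=\lceil e^{4K}\rceil$. Call $s\in(-2n_\star+3,-n_\star]$ a *reset* if $\hat G_{s-3}^s=(0,2,8,14)$. When the true input fits at these four times, this is equivalent to $J_{s-6}^s=(0,0,0,0,2,2,2)$. That pattern has probability at least $e^{-3K}/2$ in each of $\lfloor n_\star/7\rfloor$ disjoint places.

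Let $\mathcal G$ be the event that $\mathcal G_{-2n_\star,n_\star}$ holds and a reset exists. By (6), for every permitted $\rho$,
$$
\mathsf P(\mathcal G^c)\le e^{-2K}. \tag{7}
$$

The estimator takes the last reset $s$. It chooses a sequence that has pilots at $s-2,s-1,s$ and fits on $(s,n_\star]$, and returns that sequence's bit at time $0$. If either step is impossible, it returns $0$. On $\mathcal G$, the true input is such a sequence.

The probability that time $0$ lies in a gap whose length is at most $\kappa N$ and belongs to $\mathcal R$ is at most $|\mathcal R|(\kappa N+1)(2/N)^2=o(1)$. Outside this event and $\mathcal G^c$, Lemma 3(ii) determines $\xi_0\bmod\Gamma$ to within $2\kappa$. Given $J_0=0$, this residue is uniform, and $\kappa/\Gamma\to0$. The bit is therefore correct with probability $1-o(1)$. ∎

### F. Proof of Theorem 2

*Upper bound.* The sequence $\operatorname{err}_m$ is nonincreasing. By the chain rule,
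$$
(m+1)\operatorname{err}_m\le\sum_{k=0}^m\operatorname{err}_k=I(Y_0^m;Y_{-\infty}^{-1}).
$$
For $t\ge0$, split $Y_t=Y'_t+Y''_t$, where $Y'_t$ counts the photons due to inputs at negative times. The process $Y''$ is independent of $(Y',Y_{-\infty}^{-1})$, and $Y'_t=0$ for $t\ge L$. The mutual information is therefore at most $\sum_{t=0}^{L-1}H(Y'_t)$. Each $Y'_t$ has mean at most $A$, so comparison with the geometric law gives $H(Y'_t)\le1+\log(1+A)$.

*Lower bound.* Take $F=F_\rho$ with $\rho=1/(10m)$. This is permitted because $N\le A\le m\le e^{K/2}$. We have $\operatorname{err}_m=D(\mathsf P\|\mathsf Q)$, where $\mathsf P$ is the law of $Y_{-\infty}^0$, and $\mathsf Q$ redraws $Y_0$ from its conditional law given only $Y_{-m}^{-1}$. We construct an event that is much more likely under $\mathsf P$.

Let $s$ be the last reset. Consider all sequences that have pilots at $s-2,s-1,s$ and fit on $(s,-1]$. Let $\mathcal S\subset\mathbb Z/\Gamma\mathbb Z$ consist of the residues within $10K^2$ of one of their values $W'_0$. On $\mathcal G$, Lemma 3(i) shows that $\mathcal S$ has at most one element in each class modulo $\Delta$. If this property fails, or there is no reset, redefine $\mathcal S$ to be empty.

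The set $\mathcal S$ is a function of $Y_{-\infty}^{-1}$. The random function $\Psi(x)=\mathsf P(x\bmod\Gamma\in\mathcal S\mid Y_{-m}^{-1})$ satisfies
$$
\sum_{j=0}^{q-1}\Psi(x-j\Delta)\le1. \tag{8}
$$

Let $\mathcal O$ be the event that $(\hat G_{-1},\hat G_0)=(0,2)$ and some $\{0,1\}$-valued sequence $J'$ satisfies $(g*J')_t=\hat G_t$ for $-m\le t\le-1$. It depends only on $Y_{-m}^0$. Let $\mathcal N$ be the event that $[-m-3,-1]$ contains no pilot. Since $g_3=1$, backward recursion shows that, on $\mathcal G$, the event $\mathcal O$ coincides with
$$
\mathcal N\cap\{J_{-4}^{-1}=0,\ J_0=2\}.
$$
On $\mathcal G\cap\mathcal O$ we also have $\hat U_0\equiv W_0+r\pmod\Gamma$ for some $|r|\le10K^2$.

Put $\mathcal E=\mathcal O\cap\{\hat U_0\bmod\Gamma\in\mathcal S\}$. By (7),
$$
\mathsf P(\mathcal E)\ge\rho\big(1-(m+3)\rho-4/N\big)-e^{-2K}\ge\rho/2 .
$$
Since $J_0$ is independent of the past,
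$$
\mathsf Q(\mathcal E)=\mathbb E[\mathbf 1_{\mathcal O}\Psi(\hat U_0)]\le e^{-2K}+\rho\sum_{|r|\le10K^2}\mathbb E[\mathbf 1_{\mathcal N}\Psi(W_0+r)].
$$
Adding $j\Delta\chi$ to $\xi$ subtracts $j\Delta$ from $W_0$. Lemma 4 and (8) thus bound each expectation in the sum by $1/q+e^{-K}$. Hence $\mathsf Q(\mathcal E)\le\rho q^{-1/2}$. Data processing gives
$$
\operatorname{err}_m\ge\mathsf P(\mathcal E)\Big(\log\frac{\mathsf P(\mathcal E)}{\mathsf Q(\mathcal E)}-1\Big)\ge\frac\rho2\Big(\log\frac{\sqrt q}2-1\Big)\ge\frac{\log q}{50m}.
$$
Finally, $\log q\ge33\log K\ge(\log A)/2000$. ∎

### G. Proof of Proposition 1

Write $\Lambda=\log A$.

*Upper bound.* Let $n$ be the least even integer above $C_2A\Lambda^4$, where $C_2$ is chosen below. Put $t_0=(\lceil\Lambda\rceil+1)n$, fix $t>t_0$, and draw $Y=Y_1^t$ under $\mathsf P^\theta$.

Let $\ell_y(x,x')=p(y;\lambda_0+h_1x+h_0x')$, and let $\mathcal L_k(x)$ be the likelihood of $Y_{k+1}^t$ given $X_k=x$. For every initial law, the posterior of the input is a Markov chain with kernels
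$$
\mathsf M_k(x,dx')=\frac{\ell_{Y_{k+1}}(x,x')\,\mathcal L_{k+1}(x')}{\mathcal L_k(x)}\,F(dx').
$$
Since $\partial_x\partial_{x'}\log\ell_y\le0$, these kernels are stochastically decreasing in $x$.

Given $Y$, couple the posterior chains $X$ for $\theta$ and $X'$ for $\mu$ by using a common uniform quantile at each step. The pair $(X,Y)$ has the true joint law, and $(-1)^k(X_k-X'_k)$ never changes sign. Put
$$
d_k=\big|\sqrt{X_k}-\sqrt{X'_k}\big|,\qquad \Sigma_k(x)=\sum_{j=k+1}^{k+n}(-1)^j\sqrt{x_j}.
$$
Then $\sum_{j=k+1}^{k+n}d_j=|\Sigma_k(X)-\Sigma_k(X')|$.

By Hoeffding's inequality, $\mathbb E\,e^{\Sigma_k(X)^2/(nA)}\le3$. For the second chain,
$$
\mathbb E\Big[\frac{\mathcal L_k(X'_k)}{\mathcal L_k(X_k)}\,e^{\Sigma_k(X')^2/(nA)}\Big]\le3\sum_y\sup_{0\le z\le\lambda_0+A}p(y;z)\le3(\lambda_0+A+2). \tag{9}
$$
To see this, write out the law of the future of $X'$ and replace its first Poisson factor by the supremum. Then sum over $Y_{k+1}^t$, whose probability given $X_k$ cancels $\mathcal L_k(X_k)$.

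We next bound the likelihood ratio in (9) from below. For every $x$,
$$
\frac{\mathcal L_k(x)}{\mathcal L_k(X_k)}=\mathbb E\Big[\frac{\ell_{Y_{k+1}}(x,X_{k+1})}{\ell_{Y_{k+1}}(X_k,X_{k+1})}\,\Big|\,Y,X_k\Big].
$$
By (A2), except with probability $4A^{-4}$, the event $|\sqrt{Y_{k+1}}-\sqrt{Z_{k+1}}|\le2\sqrt\Lambda$ has conditional probability at least $1/2$ given $(Y,X_k)$. The square root of the intensity is $1$-Lipschitz in $\sqrt x$. Using $p(y;Z_{k+1})\le p(y;y)$ and (A1), we obtain
$$
\frac{\mathcal L_k(X'_k)}{\mathcal L_k(X_k)}\ge\tfrac12\exp\!\big(-C_0\Lambda(\Lambda+d_k^2)\big).
$$

Apply Markov's inequality at level $A^4$ to the two exponential moments, and take a union bound over $k$. With probability $1-o(1)$, all $0\le k\le t_0-n$ satisfy
$$
\frac1n\sum_{j=k+1}^{k+n}d_j\le\eta\,(d_k+\sqrt\Lambda),\qquad \eta=C_1\sqrt{A\Lambda/n}. \tag{10}
$$
The constants $C_0$ and $C_1$ depend only on $\lambda_0$.

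Start from $d_0\le\sqrt A$, and repeatedly move to the index that minimizes $d_j$ among the next $n$ indices. By (10), after $\lceil\Lambda\rceil$ moves we have $d_k\le\sqrt\Lambda$. One more application of (10) gives at least $n/2$ indices $j\le t_0$ with
$$
d_j\le\delta:=4\eta\sqrt\Lambda\le\frac{4C_1}{\sqrt{C_2}\,\Lambda}.
$$

It remains to make the chains meet. Define
$$
\zeta_j=\int\sup_{|\sqrt x-\sqrt{X_j}|\le\delta}\Big|\frac{\ell_{Y_{j+1}}(x,x')}{\ell_{Y_{j+1}}(X_j,x')}-1\Big|\,\mathsf M_j(X_j,dx').
$$
By (A3), $\sum_y|\partial_zp(y;z)|\le z^{-1/2}$. The cancellation used for (9) therefore gives $\mathbb E\zeta_j\le4\delta$. The probability that at least $n/2$ indices $1\le j\le t_0$ have $\zeta_j>0.01$ is at most $800\delta t_0/n$. Choose $C_2$ to make this less than $0.01$.

With probability at least $0.98$, some $j\le t_0$ has both $d_j\le\delta$ and $\zeta_j\le0.01$. Given $Y$, the first such $j$ is a stopping time. At that time the two transition laws are at distance at most $2\zeta_j$. Switch to a maximal coupling, and keep the chains equal once they meet.

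Then $\mathsf P(X_t\ne X'_t)\le0.03$, so $\mathbb E^\theta\|\Pi_{t+1}^\mu-\Pi_{t+1}^\theta\|\le0.06$. The triangle inequality gives $T\le t_0+1$.

*Lower bound.* Let $n=\lfloor\sqrt{A/\Lambda}/20\rfloor$ and $X=A\xi/n$, where
$$
\mathsf P(\xi=i)=\frac2n\sin^2\frac{\pi i}n,\qquad 0\le i\le n.
$$
Take $t=\lfloor n^2/400\rfloor$. By (A2), rounding recovers all sums $\xi_k+\xi_{k-1}$ for $1\le k\le t$ with probability $1-o(1)$.

Compare the initial values $\xi_0=1$ and $\xi_0=2$. Adding $(-1)^k$ to $\xi_k$ preserves these sums. The Hellinger affinity between the law of $\xi$ and its unit shift is $\cos(\pi/n)$. The two output laws are therefore at distance at most
$$
2\sqrt{1-\cos^{2t}(\pi/n)}\le2\pi\sqrt t/n\le\pi/10 .
$$
Under its own output law, each filter concentrates on the value of $\xi_t$ computed from its initial value and the rounded sums. These two values differ by one. Under either law, the expected distance between the filters at time $t+1$ is thus at least $2-\pi/10-o(1)>1$. ∎

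## V. Discussion

The example is asymptotic. We have not optimized $\gamma$, and the peak intensities it requires are far beyond practical values. The input law depends on $A$, and in Theorem 2 also on $m$. The results limit estimates that are uniform over input laws, as (1) is. They do not conflict with the finite-support theorem of [1], and they leave open whether rate-maximizing laws forget faster.

The construction uses the signal dependence of Poisson noise: a flash both permits a change of explanation and restricts where the change can lead. We make no corresponding claim for additive Gaussian noise. The three-tap case and the best exponent $\gamma\le1$ remain open.

## VI. Conclusion

The uniform forgetting time of a finite-memory Poisson channel can be stretched-exponential in the peak intensity, even for the four binomial taps. For that channel, the worst-case error of finite-history rate estimates has order $(\log A)/m$ for $A\le m\le\exp(A^\gamma)$. For two taps, the worst-case forgetting time is nearly linear in $A$.

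## Appendix: Auxiliary Analytic Facts

For $y\ge0$ and $z>0$,
$$
(\sqrt y-\sqrt z)^2\le y\log\frac yz-y+z\le\Big(3+\log_+\frac yz\Big)(\sqrt y-\sqrt z)^2. \tag{A1}
$$
For integer $y$, the middle expression equals $\log(p(y;y)/p(y;z))$. To prove (A1), put $s=\sqrt{y/z}$. The lower bound follows from $\log s\ge1-1/s$. For $s\le1$, the upper bound follows from $\log s\le s-1$. For $s\ge1$, it follows because $(s-1)(3s-1)-(4s-2)\log s$ is convex and vanishes at $1$ together with its derivative.

The Chernoff bound and (A1) give, for a Poisson variable $Y$ of mean $z$,
$$
\mathsf P\big(|\sqrt Y-\sqrt z|\ge s\big)\le2e^{-s^2}. \tag{A2}
$$

Differentiating the identity $\sum_yp(y;z+s)p(y;z+s')/p(y;z)=e^{ss'/z}$ gives $\sum_y(\partial_z^ip)^2/p=i!/z^i$. By Cauchy–Schwarz,
$$
\sum_y|\partial_z^ip(y;z)|\le\sqrt{i!/z^i}\le(K/z)^{i/2},\qquad0\le i\le K. \tag{A3}
$$

Let $\varphi_n$ be the $n$-fold convolution of $M^{-1}\mathbf 1_{[0,M)}$, and let $\sigma$ divide $M$. The identity $\sigma\sum_{x\in\sigma\mathbb Z}\varphi_n(x+u)=1$ holds for $n=1$ and is preserved by convolution. For $n\ge3$, we have $\varphi_n'(x)=(\varphi_{n-1}(x)-\varphi_{n-1}(x-M))/M$. Hence $\varphi=\varphi_{K+2}$ is $K$ times continuously differentiable, and for all real $u$ and $0\le i\le K$,
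$$
\sigma\sum_{x\in\sigma\mathbb Z}\varphi(x+u)=1,\qquad \sigma\sum_{x\in\sigma\mathbb Z}|\varphi^{(i)}(x+u)|\le(2/M)^i. \tag{A4}
$$
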